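# ALMOST SURE EXACTNESS OF DIRECTIONAL SPARSITY AND REGULARITY OF OPTIMAL ACTUATORS FOR LINEAR DIFFUSION EQUATIONS WITH ROUGH GAUSSIAN TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of control devices when the cost is the measure of the region they occupy. The state equation is a linear heat or Poisson equation with distributed observation and $n\ge2$ sparse directions. We add to a Hölder continuous desired state a Gaussian Matérn field of spatial smoothness $s$ and arbitrarily small amplitude. For $s<2$ we prove that, almost surely, this nonconvex problem has a unique solution and that the solution is found by a convex problem of directional sparsity type. Moreover, the optimal region has finitely many components and a $C^2$ boundary, although no perimeter term is present. The exponent $2$ is sharp: for $s>2$ and any $C^2$ mean, the placement problem has no solution with positive probability. The proof combines an energy estimate for the reaction of the optimal control with a multiscale packing argument in the Cameron–Martin space.

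**Key words.** directional sparsity, actuator placement, $L^0$ cost, exact relaxation, generic regularity, Gaussian measures

**AMS subject classifications.** 49K20, 49Q10, 49N60, 35R35, 60G60

## 1. Introduction

Directional sparsity was introduced by Herzog, Stadler, and Wachsmuth [14] as a tractable substitute for the problem of deciding where to install control devices. We write that problem as

$$
(\mathcal P_0)\qquad
\begin{aligned}
&\text{Minimize}&&J_0(u)=\tfrac12\|\mathcal Su-y_d\|^2+\tfrac\alpha2\|u\|^2+\beta\operatorname{meas}\{x\in\Omega:u(x)\ne0\}\\
&\text{subject to}&&|u(x)|\le b\quad\text{a.e. in }\Omega .
\end{aligned}
$$

In the model case, $\mathcal S$ is the solution operator of the heat equation on $\Omega\times(0,T)$. The value $u(x)\in L^2(0,T)$ is the signal applied at the point $x$, and $|u(x)|$ is its norm. Further, $\beta>0$ is the price of the devices, $\alpha\ge0$, and $0<b\le\infty$. The set $\{u\neq0\}$ is the actuator region. Problem $(\mathcal P_0)$ is nonconvex and may have no solution, because minimizing sequences can split this region into ever finer pieces.

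Put $\varrho_0=\min\{b,\sqrt{2\beta/\alpha}\}$ and $\gamma=\beta/\varrho_0+\alpha\varrho_0/2$. Replacing the control cost by its convex envelope gives

$$
(\mathcal P)\qquad
\begin{aligned}
&\text{Minimize}&&J(u)=\tfrac12\|\mathcal Su-y_d\|^2+\gamma\|u\|_{1,2}+\tfrac\alpha2\int_\Omega(|u(x)|-\varrho_0)_+^2\,dx\\
&\text{subject to}&&|u(x)|\le b\quad\text{a.e. in }\Omega ,
\end{aligned}
$$

where $\|u\|_{1,2}=\int_\Omega|u(x)|\,dx$ is the directional sparsity norm. If $\alpha b^2\le2\beta$, the last term vanishes. Then $(\mathcal P)$ is the problem of [14] with the stripewise bound [14, (3.3)] and without $L^2$ cost.

The use of $\|u\|_{1,2}$ is motivated in [14] by finite-dimensional theorems such as [11], which say that $\ell^1$ minimization finds the sparsest solution for most data. We prove a theorem of this kind for the placement problem itself, and we determine the regularity of the optimal region. For the linear equations specified below, with $n\ge2$, the results are as follows.

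* Let $y_d$ be a Hölder continuous function plus a Matérn field of smoothness $s<2$ and any positive amplitude. Then almost surely $(\mathcal P_0)$ has exactly one solution, namely the solution of $(\mathcal P)$. Its actuator region is bounded by a compact, possibly empty, $C^2$ hypersurface (Theorem 4.2).
* If instead $s>2$ and the mean is of class $C^2$, then $(\mathcal P_0)$ has no solution with positive probability (Theorem 5.2).

The following scaling heuristic explains the threshold. A fluctuation of $y_d$ of height $r^s$ and width $r$ changes the adjoint state by $r^{2+s}$. A bounded control acting on the same scale can compensate only $r^4$. The difficulty is to exclude *every* singular point of the free boundary. The adjoint state is not Gaussian, the optimal control reacts to the noise discontinuously and nonlocally, and the optimality system is of fourth order in $x$.

We next relate these results to earlier work. Optimality conditions and convexification for $L^0$ costs are studied in [5, 8, 15], and an example without a solution is given in [19]. It is known that the relaxation is exact if a certain level set of the adjoint state has measure zero; see [8], and [16] for ordinary differential equations. Error estimates for bang-bang and sparse controls commonly rest on the stronger condition (2.6) below, which is imposed on the unknown adjoint state [9, 20]. We show that this condition holds almost surely. Recent work on actuator supports [2] provides topological derivatives and a descent method whose stationarity defect tends to zero.

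The closest genericity result known to us is due to Domínguez Corella and Wachsmuth [10]. They obtain bang-bang minimizers after a generic perturbation of the cost that is linear in the control. Their result does not concern the regularity of the switching set. Privat, Trélat, and Zuazua [17] use analyticity to obtain regular optimal domains for a criterion that is *averaged* over random data, whereas we optimize for each realization. Free boundaries of unstable type in optimal control are treated in [12]. Generic regularity for the classical obstacle problem [13] relies on a comparison principle, which is not available here.

Three ideas in our proofs come from elsewhere. Excluding degenerate points by a small-probability bound and a union bound is Bulinskaya's method; see [1]. Deriving anticoncentration from perturbations that barely change the law is in the spirit of [7]. Section 5 uses the energy method for dead cores; cf. [3]. The overall effect is a form of regularization by noise, as studied for ordinary differential equations in [6].

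Section 2 derives the optimality system and the consequences of regularity. Section 3 contains the multiscale argument, which settles $n\ge4$. Section 4 completes the proof for $n=2,3$, and section 5 shows that the threshold is sharp.

**Notation.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $X\neq\{0\}$ be a real separable Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The scalar product and norm of $H=L^2(\Omega;X)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

We denote by $A$ the Dirichlet realization of $-\Delta$ in $\Omega$, with eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. Let $-B$ generate a strongly continuous contraction semigroup on $X$. The state equation is $Ay+By=u$, so that

$$
\mathcal S=\int_0^\infty e^{-\tau A}\otimes e^{-\tau B}\,d\tau,\qquad \mathcal S\sum_k\phi_ku_k=\sum_k\phi_k\,(\lambda_k+B)^{-1}u_k. \tag{1.1}
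$$

This operator is injective. Its adjoint $\mathcal S^\star$ is obtained by replacing $B$ with $B^\star$.

We fix a subspace $X_0\subset D(B^\star)$ that is dense in $X$ and satisfies $B^\star X_0\subset X_0$. A *test function* $\pi$ is a finite sum of products $\psi e$ with $\psi\in C_c^\infty(\Omega)$ and $e\in X_0$. We put $L^\star\pi=-\Delta\pi+B^\star\pi$, so that $\mathcal S^\star L^\star\pi=\pi$.

*Example 1.1 (parabolic PDE).* Take $X=L^2(0,T)$, $B=\partial_t$ with zero initial value, and $X_0=C_c^\infty(0,T)$. This gives the heat equation with homogeneous initial and boundary data.

*Example 1.2 (elliptic PDE).* For a bounded domain $\Omega_2$, take $X=L^2(\Omega_2)$ and $X_0=C_c^\infty(\Omega_2)$, and let $B$ be the Dirichlet realization of $-\Delta$ in $\Omega_2$. This gives striped controls for the Poisson equation on $\Omega\times\Omega_2$. The choice $X=X_0=\mathbb R^m$, $B=0$ gives the undirected sparsity of [18] for $m=1$ and joint sparsity for $m>1$.

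**Function spaces.** We write $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega;X)$, and $C^m$ with noninteger $m$ for the Hölder spaces. Pointwise and Hölder estimates for scalar functions carry over to $X$-valued functions $f$: apply them to $(f,e)$ and take the supremum over unit vectors $e$. Balls in $\mathbb R^n$ are denoted by $U_r(x)$. Throughout, $\omega\Subset\omega'\Subset\Omega$ are concentric balls.

**Standing assumptions.** We assume $n\ge2$ and $\beta>0$, and we require $\alpha>0$ or $b<\infty$. Random targets have the form $y_d=y_0+\xi$. Here $y_0\in H$ is deterministic, and $\xi$ is a centered Gaussian random element of $H$ with Cameron–Martin space $H_\xi$. We call $y_d$ *rough of order* $s>0$ if the following two conditions hold.

**(G1)** For some $\sigma\in(0,1)$, the function $y_d:\Omega\to X$ is almost surely bounded and locally $\sigma$-Hölder continuous.

**(G2)** For every $\psi\in C_c^\infty(U_1(0))$, $e\in X_0$, and $\omega$, there are $C,r_0>0$ such that

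$$
\big\|\psi\big((\cdot-x)/r\big)\,e\big\|_{H_\xi}\le Cr^{-s}\qquad\text{for all }x\in\omega,\ 0<r\le r_0 .
$$

*Example 1.3 (Matérn fields).* Let $c_s$ have Fourier transform $(1+|k|^2)^{-s-n/2}$. Let $Q$ be a positive trace class operator on $X$ with $X_0\subset\operatorname{ran}Q^{1/2}$. The *Matérn field of smoothness* $s$ is the centered Gaussian field with

$$\mathbb E\big[(\xi(x),e)(\xi(x'),e')\big]=c_s(x-x')\,(Qe,e').$$

Its paths belong to $C^m(\overline\Omega;X)$ for all $m<s$. For $\psi\in C_c^\infty(\mathbb R^n)$ and $e\in X_0$, one has $\|\psi e\|_{H_\xi}\le C\|\psi\|_{H^{s+n/2}(\mathbb R^n)}|Q^{-1/2}e|$. Hence $y_0+\xi$ is rough of order $s$ for every Hölder continuous $y_0$.

The operator $Q$ may be multiplied by any positive number. In Example 1.1 it may be the covariance of Brownian motion, or of a Matérn process of any smoothness in time. In general, one can take for $X_0$ the span of a suitable sequence $(f_i)$ and put $Q=\sum_i a_if_i\otimes f_i$ with small $a_i>0$.

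## 2. Analysis of the problem

This section is deterministic. We first collect the mapping properties of $\mathcal S$.

### 2.1. Smoothing properties

**Lemma 2.1.** *Let $0<\sigma<1$ and $m<4$. Then*

(a) $\|\mathcal S^\star f\|_{H^2(\omega)}+\|\mathcal S^\star\mathcal Sf\|_{H^4(\omega)}\le C\|f\|$;

(b) $|\mathcal Sf|\le A^{-1}|f|$ *and* $|\mathcal S^\star f|\le A^{-1}|f|$ *a.e. in* $\Omega$;

(c) $\|\mathcal S^\star\mathcal Sf\|_{C^m(\omega)}\le C\|f\|_\infty$;

(d) $\|\mathcal S^\star f\|_{C^{2+\sigma/2}(\omega)}\le C(\|f\|_\infty+\|f\|_{C^\sigma(\omega')})$;

(e) $\|\mathcal S^\star f\|_{H^4(\omega)}\le C(\|f\|_\infty+\|f\|_{C^2(\omega')})$.

*Proof.* Since $\|(\lambda+B)^{-1}\|\le1/\lambda$, the operators $A\mathcal S^\star$ and $A^2\mathcal S^\star\mathcal S$ are contractions on $H$. Interior elliptic regularity gives (a). Part (b) follows from (1.1) and the positivity of the heat kernel.

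The maximum principle, exponential decay, and interior estimates for the heat equation give

$$\|e^{-\tau A}f\|_{C^m(\omega)}\le C\tau^{-m/2}e^{-c\tau}\|f\|_\infty\qquad\text{for every }m\geq 0. \tag{2.1}$$

By (1.1), $\mathcal S^\star\mathcal S=\int_0^\infty e^{-\tau A}\otimes N(\tau)\,d\tau$, where $N(\tau)=\int_0^\tau e^{-tB^\star}e^{-(\tau-t)B}\,dt$ has norm at most $\tau$. Thus (2.1) yields (c).

For (d) and (e), the times $\tau\ge1$ are covered by (2.1). Let $\zeta\in C_c^\infty(\omega')$ equal one near $\overline\omega$, and let $\Gamma_\tau$ be the heat kernel of $\mathbb R^n$. Near $\overline\omega$, both $e^{-\tau A}f-\Gamma_\tau*(\zeta f)$ and $e^{-\tau A}((1-\zeta)f)$ are bounded caloric functions with zero initial values. Each of their derivatives is therefore bounded on $\omega\times(0,1)$ by $C\|f\|_\infty$.

Now (d) follows by integrating the bound $\|\Gamma_\tau*(\zeta f)\|_{C^{2+\sigma/2}}\le C\tau^{-1+\sigma/4}\|\zeta f\|_{C^\sigma}$ over $(0,1)$. Part (e) follows from $\|A^2\mathcal S^\star(\zeta f)\|\le\|A(\zeta f)\|$. ∎

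### 2.2. Optimality conditions and dependence on the target

Let $g_0$ and $g$ be the integrands of the control costs in $(\mathcal P_0)$ and $(\mathcal P)$. They agree for $v=0$ and for $\varrho_0\le|v|\le b$, while

$$g_0(v)-g(v)=(\varrho_0-|v|)\big(\beta/\varrho_0-\alpha|v|/2\big)>0\qquad\text{for }0<|v|<\varrho_0 . \tag{2.2}$$

We put $\varrho(t)=\min\{b,t/\alpha\}$ for $t>0$, so that $\varrho(\gamma)=\varrho_0$. The next lemma is the standard relaxation argument.

**Lemma 2.2.** *For every $y_d\in H$, problem $(\mathcal P)$ has a unique solution $u$. With the adjoint state $p=\mathcal S^\star(y_d-\mathcal Su)$, it is characterized by*

$$
u=\theta\,\varrho(|p|)\frac p{|p|},\qquad
\theta\ \begin{cases}=1&\text{where }|p|>\gamma,\\ \in[0,1]&\text{where }|p|=\gamma,\\ =0&\text{where }|p|<\gamma .\end{cases} \tag{2.3}
$$

*Problem $(\mathcal P_0)$ is solvable if and only if $\theta\in\{0,1\}$ a.e. In that case $u$ is its only solution.*

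*Proof.* On the admissible set, $J$ is continuous, coercive, and strictly convex. Its minimizer is characterized by the condition that $u(x)$ maximizes $(p(x),v)-g(v)$ over $|v|\le b$ for a.e. $x$. This is (2.3).

Write $u=\theta\tilde u$, where $\tilde u=\varrho(|p|)p/|p|$ on $\{|p|\ge\gamma\}$ and $\tilde u=0$ elsewhere. Choose characteristic functions $\chi_j$ converging weakly-$\star$ to $\theta$. Each coefficient $\int\chi_j\tilde u\,\phi_k$ converges strongly in $X$. Since $\lambda_k\to\infty$, (1.1) gives $\mathcal S(\chi_j\tilde u)\to\mathcal Su$. Moreover,

$$\int g_0(\chi_j\tilde u)=\int\chi_j\,g(\tilde u)\to\int\theta\, g(\tilde u)=\int g(u).$$

Together with $J\le J_0$, this shows $\inf J_0=J(u)$. Any solution of $(\mathcal P_0)$ therefore solves $(\mathcal P)$. By (2.2), $J_0(u)=J(u)$ holds exactly if $\theta\in\{0,1\}$ a.e. ∎

With each target we associate the residual $z=y_d-\mathcal Su$ and the *switching function*

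$$w=\tfrac12\big(|p|^2-\gamma^2\big).$$

For two targets $y_d$ and $y_d'$, we write $\delta u=u'-u$, and likewise for the other quantities. Given $\omega,\omega'$, $\sigma$, and $M>0$, we consider the set

$$\mathcal T=\big\{y_d\in H:\ \|y_d\|_\infty+\|y_d\|_{C^\sigma(\omega')}\le M\big\},$$

which is closed in $H$. We abbreviate $\varsigma=\sigma/2$.

**Lemma 2.3.** *Any two targets satisfy*

$$\langle\delta u,\delta p\rangle\ge0,\qquad\|\delta z\|^2\le\langle\delta y_d,\delta z\rangle,\qquad\|\mathcal S\delta u\|\le\|\delta y_d\| . \tag{2.4}$$

*Uniformly for $y_d\in\mathcal T$, we have*

$$\|u\|_\infty+\|p\|_{C^{2+\varsigma}(\omega)}\le C,\qquad|p|\le C\,A^{-1}1 . \tag{2.5}$$

*The map $y_d\mapsto p$ is continuous from $\mathcal T$, with the topology of $H$, into $C^2(\overline\omega;X)$.*

*Proof.* The first inequality in (2.4) is the monotonicity of the subdifferential. It says that $\langle\mathcal S\delta u,\delta z\rangle\ge0$. The other two follow from $\delta y_d=\delta z+\mathcal S\delta u$.

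If $b<\infty$, then $\|u\|_\infty\le b$. Otherwise $|u|\le|p|/\alpha$, and Lemma 2.1(b) gives $|p|\le C+\alpha^{-1}A^{-2}|p|$. Comparison with the target $0$ in (2.4) bounds $\|p\|$. Since $A^{-1}$ maps $L^a$ into $L^{a'}$ whenever $1/a-1/a'<2/n$, finitely many iterations bound $\|p\|_\infty$ and hence $\|u\|_\infty$.

The rest of (2.5) follows from Lemma 2.1(b)–(d). Continuity follows by interpolation between $\|\delta p\|\le C\|\delta y_d\|$ and (2.5). ∎

### 2.3. Regular targets

We call a bounded, locally Hölder continuous target *regular* if $\nabla w\ne0$ at every point where $w=0$.

**Proposition 2.4.** *Let $y_d$ be regular, and let $u$ solve $(\mathcal P)$.*

(a) *The control $u$ is the unique solution of $(\mathcal P_0)$. Its actuator region $\mathcal C=\{|p|>\gamma\}$ is compactly contained in $\Omega$, has a $C^2$ boundary, and has finitely many components. Moreover,*

$$\operatorname{meas}\big\{\,\big||p|-\gamma\big|\le\varepsilon\,\big\}\le C\varepsilon\qquad\text{for all }\varepsilon>0. \tag{2.6}$$

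(b) *There is $c>0$ such that every admissible $v$ satisfies*
$$J_0(v)-J_0(u)\ge c\,\big(\operatorname{meas}(\{v\ne0\}\,\triangle\,\mathcal C)\big)^2 .$$

(c) *Suppose $\alpha b^2\le2\beta$. For $\nu>0$, let $u_\nu$ minimize $\frac12\|\mathcal Sv-y_d\|^2+\frac\nu2\|v\|^2+\gamma\|v\|_{1,2}$ subject to $|v|\le b$. Then $\|u_\nu-u\|_{1,2}\le C\nu$.*

*Proof.* (a) The function $A^{-1}1$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$. By (2.5), the set $\{|p|\ge\gamma/2\}$ is compact in $\Omega$. The claims follow from the implicit function theorem and Lemma 2.2.

For (b) and (c) we note a consequence of (2.6). If $0\le f\le K$, then $\int||p|-\gamma|\,f\ge\varepsilon(\int f-KC\varepsilon)$. Optimizing in $\varepsilon$ gives

$$\int_\Omega\big||p|-\gamma\big|\,f\,dx\ge c_K\Big(\int_\Omega f\,dx\Big)^2 . \tag{2.7}$$

(b) We have $J_0(v)-J_0(u)\ge\int[g_0(v)-g_0(u)-(p,v-u)]$. Put $\varphi(t)=\max_{0\le a\le b}(ta-\alpha a^2/2)$. The function $g_0(\cdot)-(p,\cdot)$ vanishes at zero, and its infimum over nonzero admissible values is $\beta-\varphi(|p|)$. The value $u(x)$ realizes the smaller of these two numbers.

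Hence the integrand is nonnegative, and it is at least $|\varphi(|p|)-\beta|$ on the symmetric difference. The function $\varphi$ is convex with $\varphi(0)=0$ and $\varphi(\gamma)=\beta$. Thus $|\varphi(t)-\beta|\ge(\beta/\gamma)|t-\gamma|$, and (2.7) applies.

(c) Here $\varrho_0=b$, and $J(v)-J(u)\ge\int[\gamma|v|-\gamma|u|-(p,v-u)]$. Where $|p|<\gamma$, the integrand is at least $(\gamma-|p|)|v|$. Where $|p|>\gamma$, write $v=v_\parallel\,p/|p|+v_\perp$ with $v_\perp\perp p$. The integrand then equals

$$\gamma(|v|-v_\parallel)+(|p|-\gamma)(b-v_\parallel)\ \ge\ \frac{\gamma}{2b}|v_\perp|^2+(|p|-\gamma)(b-v_\parallel).$$

By (2.7), $J(v)-J(u)\ge c\|v-u\|_{1,2}^2$. The optimality of $u_\nu$ gives $J(u_\nu)-J(u)\le\nu b\|u_\nu-u\|_{1,2}$, which proves the claim. ∎

The problem in (c) is the one covered by the semismooth Newton method of [14, section 3] with the bound (3.3) there.

## 3. Almost sure regularity I: The multiscale argument

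In this section and the next, $y_d$ is rough of order $s<2$, and $\mathbb P$ denotes its law on $H$. We fix $\mu\in(2+s,4)$ and a set $\mathcal T$, with $\sigma$ as in (G1).

If the control were frozen, adding $L^\star\pi$ to the target would add $\pi$ to the adjoint state. The first lemma shows that, for a bump $\pi$ of width $r$ and height $r^\mu$, the reaction of the optimal control is of lower order.

**Lemma 3.1.** *Let $k\in\{0,1,2\}$ satisfy $k\ge2-n/2$, and let $K>0$. There are $c\in(0,1]$ and $C$ with the following property. Suppose that $\pi$ is a test function, that $y_d$ and $y_d'=y_d+L^\star\pi$ belong to $\mathcal T$, and that $\|\pi\|_{1,2}\le Kr^{n+\mu}$ for some $r\in(0,1]$. Then*

$$\|\delta p-\pi\|_{C^k(\omega)}\le Cr^{\mu-k+c}.$$

*Proof.* We have $\delta p=\pi-R$ with $R=\mathcal S^\star\mathcal S\delta u$. By (2.4) and (2.5),

$$\|\mathcal S\delta u\|^2\le\langle\delta u,\pi\rangle\le Cr^{n+\mu}.$$

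For small $\eta>0$, Lemma 2.1(a) and (c), applied on $\omega'$, give

$$\|R\|_{H^2(\omega')}\le Cr^{(n+\mu)/2},\qquad\|R\|_{C^{4-\eta}(\omega')}\le C .$$

Let $R_\rho$ be the convolution of $R$ with a mollifier of radius $\rho<\rho_0:=\operatorname{dist}(\omega,\partial\omega')$ whose moments of orders $1,2,3$ vanish. Taylor's formula gives $\|R-R_\rho\|_{C^k(\omega)}\le C\rho^{4-\eta-k}$.

Since $k\ge2-n/2$, the relation $n/a=n/2+k-2+\eta$ defines a finite exponent $a$, and $H^2$ embeds into $W^{k,a}$. Hence

$$\|R_\rho\|_{C^k(\omega)}\le C\rho^{2-k-n/2-\eta}\,r^{(n+\mu)/2}.$$

Choose $\rho=\frac12\rho_0\,r^{(n+\mu)/(n+4)}$. Then $\|R\|_{C^k(\omega)}\le Cr^{(4-k-\eta)(n+\mu)/(n+4)}$. For small $\eta$ this exponent exceeds $\mu-k$, because

$$(4-k)(n+\mu)-(\mu-k)(n+4)=(4-\mu)(n+k)>0 .\qquad∎$$

The next lemma is the only property of Gaussian measures needed for Theorem 4.2.

**Lemma 3.2.** *Let $\kappa\in(0,1)$, let $\mathcal A\subset H$ be a Borel set, and let $h_1,\dots,h_N\in H_\xi$ have norm at most $K$. If the sets $\mathcal A-h_i$ are pairwise disjoint, then $\mathbb P(\mathcal A)\le C(K,\kappa)\,N^{-\kappa}$.*

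*Proof.* For some $i$ we have $\mathbb P(\mathcal A-h_i)\le1/N$. By the Cameron–Martin theorem [4, section 2.4], the measure $\mathbb P(\cdot+h_i)$ has a density with respect to $\mathbb P$ whose $L^a$ norm is $\exp((a-1)\|h_i\|_{H_\xi}^2/2)$. Integrate this density over $\mathcal A-h_i$ and apply Hölder's inequality with $a=1/(1-\kappa)$. ∎

We now estimate the probability that $\nabla w(x)$ and one further scalar quantity $\Lambda(x)$ are both small.

* If $n\ge4$, let $\Lambda=w$ and $k_0=0$.
* If $n\in\{2,3\}$, let $\Lambda$ be the $i$th eigenvalue of $\nabla^2w$ in increasing order, for a fixed $i$, and let $k_0=2$.

In both cases Lemma 3.1 applies with $k=k_0$ and with $k=1$.

**Lemma 3.3.** *Let $e\in X_0$ be a unit vector. For $x\in\omega$ and $\varepsilon\in(0,1)$, put*

$$\mathcal A(x,\varepsilon)=\big\{y_d\in\mathcal T:\ (p(x),e)\ge\gamma/2,\ \ |\nabla w(x)|\le\varepsilon,\ \ |\Lambda(x)|\le\varepsilon^{\varsigma}\big\}.$$

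*Then $\mathbb P(\mathcal A(x,\varepsilon))\le C\varepsilon^{n+\varsigma/2}$, with $C$ independent of $x$ and $\varepsilon$.*

*Proof.* The set $\mathcal A=\mathcal A(x,\varepsilon)$ is closed by Lemma 2.3. We may assume that $\varepsilon$ is small. We construct almost $\varepsilon^{-n-\varsigma}$ disjoint translates of $\mathcal A$.

*First step: the perturbations.* Fix $q\in(0,1/2)$ and put $c_q=1-q/(1-q)>0$. Let $\chi\in C_c^\infty(U_1(0))$ equal one near the origin. For $j=1,\dots,n$, let $\psi_j(\zeta)=\zeta_j\chi(\zeta)$ and $k_j=1$. Let $\psi_0=\chi$ if $k_0=0$, and let $\psi_0(\zeta)=\frac12|\zeta|^2\chi(\zeta)$ if $k_0=2$. Define

$$r_{j,l}=q^{\,l/(\mu-k_j)},\qquad\pi_{j,l}=r_{j,l}^{\mu}\,\psi_j\big((\cdot-x)/r_{j,l}\big)\,e .$$

At the point $x$, the only nonzero derivatives of these functions are

$$\partial_j\pi_{j,l}(x)=q^le\quad(j\ge1),\qquad\pi_{0,l}(x)=q^le\quad(k_0=0),\qquad\nabla^2\pi_{0,l}(x)=q^lI\,e\quad(k_0=2). \tag{3.1}$$

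We use the levels $l_*\le l\le l_j$. Here $l_*$ is a large constant, independent of $x$ and $\varepsilon$. In particular, all $\pi_{j,l}$ are test functions to which (G2) applies. The number $l_j$ is the largest integer with

$$\tfrac14\gamma c_q\,q^{l_j}>2\varepsilon\quad(j\ge1),\qquad\tfrac14\gamma c_q\,q^{l_0}>2\varepsilon^\varsigma . \tag{3.2}$$

For each choice of digits $a_{j,l}\in\{0,1\}$, put $h_a=\sum_{j,l}a_{j,l}L^\star\pi_{j,l}$. By (G2) and $\mu>2+s$,

$$\|h_a\|_{H_\xi}\le C\sum_{j,l}r_{j,l}^{\,\mu-2-s}\le C .$$

The number of choices is $N\ge c\,\varepsilon^{-(n+\varsigma)\vartheta}$, where $\vartheta=\log2/\log(1/q)$.

*Second step: the sets $\mathcal A-h_a$ are pairwise disjoint.* Suppose they are not. Then there are targets $y_d$ and $y_d'=y_d+L^\star\pi$ in $\mathcal A$, where $\pi=\sum d_{j,l}\pi_{j,l}$ and the digits $d_{j,l}\in\{-1,0,1\}$ are not all zero.

Among the pairs with $d_{j,l}\ne0$, choose one for which $r=r_{j,l}$ is largest. Put $k=k_j$, so that $r^{\mu-k}=q^l$. Summing geometric series gives

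$$\|\pi\|_{1,2}\le Cr^{n+\mu},\qquad|\nabla^m\pi(x)|\le Cr^{\mu-m}\quad(m=0,1,2).$$

The constants do not depend on $l_*$. Since $l$ is the first level with a nonzero digit for this $j$, the number $t=\sum_{l'\ge l}d_{j,l'}q^{l'}$ satisfies $|t|\ge c_qq^l$.

We have $\delta w=(\hat p,\delta p)$ with $\hat p=(p+p')/2$. The function $\hat p$ is bounded in $C^2(\omega)$, and $(\hat p(x),e)\ge\gamma/2$. The product rule and Lemma 3.1 yield

$$\big|\nabla^k\delta w(x)-(\hat p(x),\nabla^k\pi(x))\big|\le Cr^{\mu-k+c}=Cr^cq^l .$$

We fix $l_*$ so large that the right-hand side is at most $\frac14\gamma c_qq^l$. In view of (3.1), there are three cases.

* If $j\ge1$, then $|\partial_j\delta w(x)|\ge\frac14\gamma c_qq^l$.
* If $j=0$ and $k_0=0$, then $|\delta\Lambda(x)|=|\delta w(x)|\ge\frac14\gamma c_qq^l$.
* If $j=0$ and $k_0=2$, then $\nabla^2\delta w(x)$ differs from $t\,(\hat p(x),e)\,I$ by at most $\frac14\gamma c_qq^l$ in operator norm. Weyl's inequality for ordered eigenvalues gives $|\delta\Lambda(x)|\ge\frac14\gamma c_qq^l$.

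By (3.2), each case contradicts the fact that both targets lie in $\mathcal A$.

*Third step.* Lemma 3.2 gives $\mathbb P(\mathcal A)\le C\varepsilon^{(n+\varsigma)\vartheta\kappa}$. It remains to choose $q$ close to $1/2$ and $\kappa$ close to $1$. ∎

**Proposition 3.4.** *If $n\ge4$, then $y_d$ is almost surely regular. If $n\in\{2,3\}$, then almost surely $\nabla^2w$ is invertible at every point where $w$ and $\nabla w$ vanish.*

*Proof.* Fix $\mathcal T$, $e$, and $\Lambda$. Let $\mathcal N$ be the set of targets in $\mathcal T$ for which some $x_*\in\overline\omega$ satisfies

$$(p(x_*),e)\ge3\gamma/4,\qquad\nabla w(x_*)=0,\qquad\Lambda(x_*)=0 .$$

Choose a $c\varepsilon$-net in $\omega$ with at most $C\varepsilon^{-n}$ points. For small $c$, the bound (2.5) shows that $\mathcal N$ is covered by the sets $\mathcal A(x,\varepsilon)$ with $x$ in the net. Hence $\mathbb P(\mathcal N)\le C\varepsilon^{\varsigma/2}$ for all $\varepsilon$, so $\mathbb P(\mathcal N)=0$.

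Now take the union over countably many balls covering $\Omega$, over $M\in\mathbb N$, and over the choices of $\Lambda$. Let $e$ run through a countable subset of $X_0$ that is dense in the unit sphere. Since $|p|=\gamma$ where $w=0$, assumption (G1) gives the claim. ∎

## 4. Almost sure regularity II: Two and three dimensions

For $n\le3$, Lemma 3.1 does not apply with $k=0$, so narrow bumps cannot be used to move the value of $w$. In these dimensions, however, point evaluation of $\mathcal S^\star f$ is a bounded functional of $f\in H$. We perturb the target in a direction close to its Riesz representative.

**Lemma 4.1.** *Let $n\in\{2,3\}$. Let $\bar y\in\mathcal T$ have adjoint state $\bar p$ and switching function $\bar w$. Suppose that, at some $x_0\in\omega$, we have $\bar w(x_0)=0$ and $\nabla\bar w(x_0)=0$, and that $\nabla^2\bar w(x_0)$ is invertible. Then there are a closed ball $V\subset\omega$ centered at $x_0$ and a closed neighborhood $\mathcal U$ of $\bar y$ in $H$ such that*

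$$\mathcal B=\{y_d\in\mathcal T\cap\mathcal U:\ w\text{ and }\nabla w\text{ vanish at a common point of }V\}$$

*has probability zero.*

*Proof.* Choose orthonormal coordinates in which $\nabla^2\bar w(x_0)$ is diagonal. Let $2m$ be the smallest modulus of its eigenvalues. By Lemma 2.3, we can choose $V$ and $\mathcal U$ such that $\nabla^2w$ differs from $\nabla^2\bar w(x_0)$ by at most $m$ in operator norm on $V$, for all targets in $\mathcal T\cap\mathcal U$. Then each $\partial_i^2w$ has a fixed sign on $V$, and

$$|\nabla w(\zeta)-\nabla w(\zeta')|\ge m|\zeta-\zeta'|\qquad\text{for }\zeta,\zeta'\in V. \tag{4.1}$$

Thus $w$ has at most one critical point in $V$, and this point tends to $x_0$ as $\mathcal U$ shrinks. The constants below remain valid when $\mathcal U$ is made smaller.

Let $y_d,y_d'\in\mathcal B$ have the critical points $x,x'\in V$. Put $d=|x-x'|$ and $D=\|\delta z\|$. Lemma 2.1(a) and the embedding $H^2\subset C^{1/2}$ give

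$$\|\delta p\|_{C^{1/2}(V)}+\|\delta w\|_{C^{1/2}(V)}\le CD . \tag{4.2}$$

*First step: the value at the critical point.* By (4.1), $|\nabla\delta w(x)|=|\nabla w'(x)|\ge md$. Let $C_1$ be a uniform bound for $|\nabla^2\delta w|$. Consider the segment of length $md/C_1$ that starts at $x$ in the direction of $\nabla\delta w(x)$. It lies in $V$ if $\mathcal U$ is small, and $\delta w$ increases along it by at least $m^2d^2/(2C_1)$.

Comparison with (4.2) gives $d^2\le CDd^{1/2}$. Since $w(x)=0$ and $w'$ vanishes to second order at $x'$, we obtain

$$|\delta w(x)|=|w'(x)|\le Cd^2\le CDd^{1/2}. \tag{4.3}$$

Recall that $\delta w(x)=\frac12(p(x)+p'(x),\delta p(x))$. Given $\eta>0$, (4.2) and (4.3) therefore allow us to shrink $\mathcal U$ so that

$$|(\bar p(x_0),\delta p(x_0))|\le\eta D\qquad\text{for all }y_d,y_d'\in\mathcal B . \tag{4.4}$$

*Second step: the change of the control.* We claim that

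$$\int_V|\delta u|\,d\zeta\le CD . \tag{4.5}$$

Where $ww'>0$, formula (2.3) gives $|\delta u|\le C|\delta p|\le CD$. On the remaining set, $|w|\le|\delta w|$ holds and $\delta u$ is bounded. It suffices to bound the measure of this set by $CD$.

The ball $U_d(x)$ has measure at most $Cd^2\le CD$. Outside this ball, (4.2) and (4.3) give $|\delta w(\zeta)|\le CD|\zeta-x|^{1/2}$.

Consider the part of $V$ in a shell $\rho\le|\zeta-x|\le2\rho$. By (4.1), each of its points satisfies $|\partial_iw|\ge m\rho/\sqrt n$ for some $i$. On any segment in $V$ parallel to the $i$th axis, $w$ is convex or concave. The subset of that segment where $|\partial_iw|\ge m\rho/\sqrt n$ and $|w|\le a$ therefore has length at most $Ca/\rho$.

By Fubini's theorem, $\{|w|\le a\}$ has measure at most $Ca\rho^{n-2}$ in the shell. Taking $a=CD\rho^{1/2}$ and summing over dyadic $\rho\le\operatorname{diam}V$ proves (4.5).

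*Third step: a transversal direction.* Define $G\in H$ by

$$\langle G,f\rangle=(\bar p(x_0),(\mathcal S^\star f)(x_0))\qquad\text{for }f\in H.$$

Fix a test function $\pi$ supported in $V$ with $(\bar p(x_0),\pi(x_0))=1$, so that $\langle G,L^\star\pi\rangle=1$. By (G2), $H_\xi$ is dense in $H$. Choose $h\in H_\xi$ with $\|h-G\|\le\eta$.

Suppose that $y_d$ and $y_d'=y_d+th$ both lie in $\mathcal B$. By (2.4) and (4.4),

$$D^2\le t\langle G,\delta z\rangle+t\langle h-G,\delta z\rangle\le2\eta|t|D .$$

Next, pair the identity $th=\delta z+\mathcal S\delta u$ with $L^\star\pi$. Using (4.5), we find

$$|t|\,(1-\eta\|L^\star\pi\|)\le D\|L^\star\pi\|+|\langle\delta u,\pi\rangle|\le CD\le2C\eta|t| .$$

The constant $C$ is independent of $\eta$. For small $\eta$ this forces $t=0$. Hence the closed sets $\mathcal B-th$, $t\in[0,1]$, are pairwise disjoint. Lemma 3.2 with $N\to\infty$ gives $\mathbb P(\mathcal B)=0$. ∎

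**Theorem 4.2.** *Under the standing assumptions, let $y_d$ be a Gaussian target that is rough of order $s<2$. Then $y_d$ is almost surely regular. Consequently, the following statements hold almost surely.*

(a) *Problem $(\mathcal P_0)$ has a unique solution, and this is the solution of the convex problem $(\mathcal P)$.*

(b) *The optimal actuator region is compactly contained in $\Omega$, has finitely many components, and has a $C^2$ boundary.*

(c) *The condition (2.6) and the estimates in Proposition 2.4(b), (c) hold, with constants that depend on the realization.*

*Proof.* For $n\ge4$, regularity is Proposition 3.4. Let $n\in\{2,3\}$, and fix $\mathcal T$. The pairs $(\bar y,x_0)$ satisfying the hypotheses of Lemma 4.1 form a subset of the separable metric space $H\times\mathbb R^n$. Countably many of the neighborhoods $\mathcal U\times V$ cover this subset. The corresponding targets thus lie in a countable union of null sets $\mathcal B$.

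Take the union over $M\in\mathbb N$ and over countably many balls covering $\Omega$. It follows that, almost surely, $w$ has no nondegenerate critical point on its zero set. By Proposition 3.4, it has no degenerate one there either. Statements (a)–(c) now follow from Proposition 2.4. ∎

**Corollary 4.3.** *For $0<m<2$, the regular targets form an open and dense subset of $C^m(\overline\Omega;X)$.*

*Proof.* Let $\xi$ be a Matérn field of smoothness $s\in(m,2)$. For any $y_0\in C^m(\overline\Omega;X)$, the targets $y_0+\xi/j$ are almost surely all regular, and they converge to $y_0$. This proves density.

Along a convergent sequence of targets, (2.5) confines the zero sets of $w$ to one compact subset of $\Omega$. On that set $w$ converges in $C^1$ by Lemma 2.3. This proves openness. ∎

## 5. Sharpness of the threshold

We show that nonexistence for $(\mathcal P_0)$ can persist under all perturbations that are small in $C^2$. We begin with a pointwise dead core lemma.

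**Lemma 5.1.** *Let $K>0$. For every sufficiently small $\eta>0$, the following holds. Let $w\in H^4(U_{r_0}(x))$ be continuous and satisfy $w\Delta^2w=-K|w|+fw$ a.e. Suppose that*

$$r_0^{-n-8}\int_{U_{r_0}(x)}w^2\le\eta^2,\qquad\sup_{0<r\le r_0}r^{-n}\int_{U_r(x)}f^2\le\eta^2 .$$

*Then $w(x)=0$.*

*Proof.* The statement is invariant under $w\mapsto r^{-4}w(x+r\,\cdot)$, so we may take $x=0$ and $r_0=1$. Write $U_r=U_r(0)$. Multiply the identity by the fourth power of a cutoff function and integrate. The Caccioppoli inequality for $\Delta^2$ gives

$$\|w\|_{H^2(U_{1/2})}^2+\|w\|_{L^1(U_{1/2})}\le C\int_{U_1}(w^2+|fw|)\le C\eta^2 .$$

By Nash's inequality,

$$\|w\|_{L^2(U_{1/2})}\le C\|w\|_{H^1(U_{1/2})}^{n/(n+2)}\|w\|_{L^1(U_{1/2})}^{2/(n+2)}\le C\eta^{1+2/(n+2)}\le2^{-4-n/2}\eta$$

for small $\eta$. Thus the hypotheses hold again with $r_0/2$ in place of $r_0$. Iteration and continuity give $w(x)=0$. ∎

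Put $\|f\|_*=\|f\|_\infty+\|f\|_{C^2(\omega')}$.

**Theorem 5.2.** *Under the standing assumptions, the following statements hold.*

(a) *There are $y_*\in C(\overline\Omega;X)\cap C^\infty(\Omega;X)$ and $\varepsilon_*>0$ such that $(\mathcal P_0)$ has no solution whenever $\|y_d-y_*\|_*<\varepsilon_*$.*

(b) *Let $y_0\in C^2(\overline\Omega;X)$, and let $\xi$ be a Matérn field of smoothness $s>2$. For $y_d=y_0+\xi$, problem $(\mathcal P_0)$ has no solution with positive probability.*

*Proof.* (a) *First step: the reference target.* Let $e\in X_0$ be a unit vector. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\omega'$. Choose $\theta_*\in C_c^\infty(\omega')$ with $0\le\theta_*\le1$ and $\theta_*=\frac12$ on $\omega$. Put

$$p_*=\gamma\chi e,\qquad u_*=\varrho_0\theta_*e,\qquad y_*=L^\star p_*+\mathcal Su_* .$$

By (2.3), $u_*$ solves $(\mathcal P)$ for the target $y_*$, with adjoint state $p_*$. The target is smooth in $\Omega$ because $A^k\mathcal Su_*=\mathcal SA^ku_*\in H$ for all $k$. It is continuous up to the boundary by Lemma 2.1(b).

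Let $\|\xi_j\|_*\to0$, and let $u_j,p_j,\theta_j,w_j$ belong to the target $y_*+\xi_j$. By Lemma 2.2, it suffices to show that $0<\theta_j<1$ on a set of positive measure for all large $j$.

*Second step: an equation for $w_j$.* By (2.4), (2.5), and the injectivity of $\mathcal S$, we have $u_j\rightharpoonup u_*$. The difference

$$q_j=p_j-p_*=\mathcal S^\star\xi_j-\mathcal S^\star\mathcal S(u_j-u_*)$$

tends to zero in $C^2(\overline\omega)$ by Lemma 2.3. By Lemma 2.1(a) and (e), it is bounded in $H^4(\omega)$, and $\mathcal S^\star\xi_j\to0$ in $H^4(\omega)$. On $\omega$ we have $w_j=\gamma(e,q_j)+\frac12|q_j|^2$. The product rule shows that $\Delta^2|q_j|^2\to0$ in $L^2(\omega)$.

The self-adjoint operators $T_k=\lambda_k^2(\lambda_k+B^\star)^{-1}(\lambda_k+B)^{-1}$ converge strongly to the identity. Therefore the map

$$v\mapsto\big(e,(A^2\mathcal S^\star\mathcal S-I)v\big)=\sum_k(T_ke-e,v_k)\,\phi_k$$

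is a norm limit of finite rank operators from $H$ to $L^2(\Omega)$, and hence compact. It follows that

$$\Delta^2w_j+\gamma\,(e,u_j-u_*)\to0\quad\text{in }L^2(\omega).$$

By (2.3), $(e,u_j)-\varrho_0\theta_j\to0$ uniformly on $\omega$. Thus

$$\Delta^2w_j=-\gamma\varrho_0\big(\theta_j-\tfrac12\big)+f_j\quad\text{in }\omega,\qquad f_j\to0\text{ in }L^2(\omega). \tag{5.1}$$

*Third step.* We have $(\theta_j-\frac12)w_j=\frac12|w_j|$, and $w_j\to0$ uniformly on $\omega$. Let $r_0$ be half the radius of $\omega$, and fix a small $\eta>0$. Let $Z_j$ be the set of points $x$ in the concentric ball of radius $r_0$ for which

$$\sup_{0<r\le r_0}r^{-n}\int_{U_r(x)}f_j^2\le\eta^2 .$$

For large $j$, the set $Z_j$ has positive measure by the weak type estimate for the maximal function. Lemma 5.1 with $K=\gamma\varrho_0/2$ gives $w_j=0$ on $Z_j$.

Since $w_j\in H^4(\omega)$, we have $\Delta^2w_j=0$ a.e. on $Z_j$. Lebesgue's differentiation theorem gives $|f_j|\le C\eta$ a.e. on $Z_j$. For small $\eta$, (5.1) now yields $|\theta_j-\frac12|\le\frac14$ a.e. on $Z_j$.

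(b) Finite sums of products $\psi e$ with $\psi\in C_c^\infty(\mathbb R^n)$ and $e\in X_0$ belong to $H_\xi$. Some such sum $h$ satisfies $\|y_*-y_0-h\|_*<\varepsilon_*/2$.

Since $s>2$, the field $\xi$ is a centered Gaussian element of the separable Banach space $C^2(\overline\Omega;X)$. Hence the event $\|\xi\|_*<\varepsilon_*/2$ has positive probability [4]. By the Cameron–Martin theorem, so does the event $\|\xi-h\|_*<\varepsilon_*/2$. On the latter event, part (a) applies. ∎

## 6. Conclusion and discussion

For the linear equations considered here, whether the placement problem is almost surely solvable depends on the spatial smoothness of the noise in the target. Below two derivatives, any amount of noise makes the convex relaxation exact and the optimal actuator region a $C^2$ domain. All minimizing sequences of regions then converge to it in measure. If $\alpha b^2\le2\beta$, the directionally sparse controls with $L^2$ weight $\nu$ approximate the solution of $(\mathcal P_0)$ with error $O(\nu)$ in $\|\cdot\|_{1,2}$. Above two derivatives, even existence fails with positive probability.

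Several cases are not covered. We do not treat the borderline smoothness $s=2$, where noise and control scale alike. We also exclude $n=1$, where Lemma 3.1 is not available for the gradient. The constants in Proposition 2.4 are random, and we give no bound on the number of components as the noise amplitude tends to zero. The proof uses observation in the whole control domain and bounds on the norm $|u(x)|$ rather than pointwise bounds in time. Finally, it relies on the monotonicity (2.4), so semilinear state equations would require a substitute for that inequality.
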